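# A Graph Theoretic Design of Minimal Distributed Control Systems with No Perfect Attacks for Any Nonzero Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Distributed Control System with $n$ agents and $m\ge p$ dedicated sensors can be protected from perfect attacks on $p$ nodes using $np+n-m$ links, self loops included. This guarantee holds for almost all link weights, and the known minimal designs can lose it when the weights are equal. This paper asks what it costs to protect the system for every choice of nonzero, possibly time-varying, weights, when the topology can be chosen freely. We show that no additional link is needed once $m\ge cp\log_2(2p)$, where $c$ is an absolute constant, however many agents there are. Conversely, every such network with at least $\sqrt p$ unobserved agents has at least $\frac p2\ln p-2p$ sensors, however many links it uses. The design applies in particular to constant weights, while the converse uses time variation. A platooning example is included.

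## I. Introduction

In a Distributed Control System (DCS), many agents exchange states over a network while a detector monitors a few of them. An adversary who corrupts several nodes may be able to move the state without changing any measurement. Such an attack is called perfect. No detector can reveal it, so it must be excluded when the network is designed.

Graphical methods for this task are well developed. For instance, [1] relates perfect attacks to structural left invertibility. Weerakkody, Liu, Son and Sinopoli [2] use vertex separators to characterize the networks that resist all attacks on $p$ nodes. They show that $p$ sensors suffice and find the minimum number of links. Moreover, [3] extends this design theory to zero dynamics attacks, and [4] identifies actuators that are vulnerable in every realization. The security guarantees of [1]–[3] are generic, and the excluded weights can be the ones used in practice. With equal weights, the platoon designed in [2] to resist $p\ge3$ attackers is defeated by three (Section VI).

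Properties that hold for all nonzero weights are called strong structural. In this direction, [5] treats controllability and observability of time-varying systems, and [6] treats input-state observability and output controllability. Additionally, [7] selects leaders which keep a given network controllable despite misbehaving nodes. Closest to our analysis, [8] characterizes left invertibility between two given vertex sets for all nonzero edge transfer functions. Edges there may have arbitrary delays, whereas our designs rely on each link taking one step. To our knowledge, the design problems of [2] have not been studied with a guarantee for all weights.

In this article, we solve them for all nonzero time-varying weights, exactly in the number of links and up to a constant factor in the number of sensors. If $cp\log_2(2p)\le m\le n$, the link counts of [2] remain achievable. Thus a number of sensors independent of $n$ protects an arbitrarily large network in which no agent sends to more than $p$ others. We also prove that order $p\log p$ sensors are necessary whenever at least $\sqrt p$ agents are unobserved. The construction uses two probabilistic lemmas, and its constants are large.

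Sections II and III describe the system and the attacks. Section IV characterizes security by the times at which agents first deviate, and bounds the number of sensors from below. Section V constructs minimal networks. Section VI gives an example and Section VII concludes.

## II. System Model

We use the model of [2], with weights that may change over time. There is a set $\mathcal X$ of $n$ agents with scalar states and a set $\mathcal Y$ of $m\le n$ observers, or sensors. Each observer measures one agent, and different observers measure different agents. A *link* $v\to w$ joins two distinct agents. Every agent also has a self loop. As in [2], $\|A\|_0$ counts the links and the $n$ self loops.

The dynamics are
$$x(k+1)=A(k)x(k),\qquad y(k)=Cx(k),$$
where $C$ selects the observed agents. Additive noise may be included, since it cancels in the differences considered below.

The sequence $A(k)$ is *admissible* if, for all $k$ and all $v\ne w$, the entry $a_{wv}(k)$ is nonzero exactly when $v\to w$ is a link. Diagonal entries are arbitrary. The detector knows $A(k)$ and $C$.

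## III. Attack Model

### A. Attack Description

An adversary adds an arbitrary input to each node of a fixed set $F$. For an integer $p\ge1$, the feasible sets are given by one of
$$\mathcal F_{xy}=\{F\subset\mathcal X\cup\mathcal Y:|F|\le p\},\qquad \mathcal F_x=\{F\subset\mathcal X:|F|\le p\}.$$
The difference between attacked and normal operation satisfies $\Delta x(0)=0$ and
$$\Delta x(k+1)=A(k)\Delta x(k)+B^au(k),\qquad \Delta y(k)=C\Delta x(k)+D^au(k),$$
where $B^a$ and $D^a$ feed one input to each node of $F$. The attack is *perfect* if $u\not\equiv0$ and $\Delta y\equiv0$.

**Definition 1.** A network is *strongly secure* against $\mathcal F$ if no $F\in\mathcal F$ admits a perfect attack for any admissible $A(k)$.

### B. Conditions for Perfect Attackability

Strong security implies security for almost all constant weights. By [2], when $n\ge p$ it therefore requires $m\ge p$ and
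$$\|A\|_0\ge np+n-m\ \text{ for }\mathcal F_{xy},\qquad \|A\|_0\ge(n-m)p+n\ \text{ for }\mathcal F_x.\tag{1}$$

The *onset* of an agent $v$ is $t(v)=\min\{k:\Delta x_v(k)\ne0\}$. Throughout, an empty minimum is $\infty$.

**Lemma 2.** The onsets of a perfect attack on $F$ satisfy the following.

- **(O1)** Some onset is finite, and every agent with the smallest onset lies in $F$.
- **(O2)** If $w\notin F$ is an agent, then $t(w)\ge1+\min_{v\to w}t(v)$, with equality if exactly one $v$ attains the minimum.
- **(O3)** If an observed agent has finite onset, its observer lies in $F$.

*Proof.* Let $\mu$ be the minimum in (O2). By induction, $\Delta x_w(k)=0$ for $k\le\mu$. If $\mu$ is finite and only $v$ attains it, then $\Delta x_w(\mu+1)=a_{wv}(\mu)\Delta x_v(\mu)\ne0$. This proves (O2).

If $\Delta x\equiv0$, then $B^au\equiv0$ and $D^au\equiv0$, so $u\equiv0$. Together with (O2), this gives (O1). Finally, (O3) follows from $\Delta y\equiv0$. ∎

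## IV. Onset Schedules and the Number of Sensors

In this section we prove a converse to Lemma 2 and use it to attack any network with too few sensors.

Let $U$ be the set of unobserved agents. For $J\subset U$, let $N[J]$ consist of $J$ and all agents receiving a link from $J$. A *schedule* is a map $t:J\to\mathbb Z$ with $\emptyset\ne J\subset U$. For $w\in N[J]$, set
$$\rho_t(w)=\min\{t(v)+\mathbf 1_{v\ne w}:\ v\in J,\ w\in N[v]\}.$$
If $v$ is the only minimizer, we say that $v$ *exposes* $w$. Requiring minima to be attained twice is the standard notion of tropical linear dependence; see [9].

**Theorem 3.** A network is strongly secure against $\mathcal F_x$ if and only if every schedule exposes at least $p+1$ agents.

*Proof.* $\Rightarrow$: Suppose a schedule $t$ on $J$ exposes a set $F$ with $|F|\le p$. Shift $t$ so that its minimum is $1$, and put $t=\infty$ outside $J$. We realize the trajectory $\Delta x_v(k)=\mathbf 1_{k\ge t(v)}$.

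At agents of $F$, the inputs can produce this trajectory. For $w\notin F$ and $k\ge0$, let $I=\{v\in J:w\in N[v],\ t(v)\le k\}$. We need $\sum_{v\in I}a_{wv}(k)=\Delta x_w(k+1)$.

If $t(w)\le k+1$, then $\rho_t(w)\le k+1$ has a minimizer other than $w$. Hence $I\ne\emptyset$, and we use the weights $1/|I|$.

If $t(w)>k+1$ and $I\neq\emptyset$, then $\rho_t(w)\le k+1$ has two minimizers, both in $I$. We use nonzero weights with sum zero.

Setting all remaining link and loop weights to $1$ gives a perfect attack.

$\Leftarrow$: Consider a perfect attack on $F\in\mathcal F_x$. By (O1) and (O3), its finite onsets form a schedule on some $J\subset U$. Let $w\in N[J]\setminus F$. By (O2), $\rho_t(w)$ is attained by two incoming neighbors, or by one of them and $w$ itself. Thus only agents of $F$ are exposed. ∎

The weights in this proof can be taken from a finite set. Multiplying them by a small $\varepsilon$, and the trajectory by $\varepsilon^k$, shows that a stability requirement would not change the theorem.

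**Theorem 4.** If a network is strongly secure against $\mathcal F_x$ and $n-m\ge\lfloor\sqrt p\rfloor$, then
$$m\ge\tfrac p2\ln p-2p.$$

*Proof.* Suppose otherwise. Let $h=\lfloor\sqrt p\rfloor$ and $\gamma_k=(p+1)/k-1$.

*Step 1: small sets have many neighbors.* Let $K\subset U$ have $k\ge1$ elements. The zero schedule on $K$ exposes at least $p+1-k$ agents outside $K$. Each of them has exactly one incoming neighbor in $K$. Hence $|N[K]|\ge|N[K\setminus v]|+\gamma_k$ for some $v\in K$. By induction,
$$|N[K]|\ge\gamma_1+\dots+\gamma_k.\tag{2}$$
For $k=h$, the sum is at least $p\ln(h+1)-h\ge\frac p2\ln p-p$. Consequently,
$$|N[K]|\ge m+p\quad\text{for all }K\subset U\text{ with }|K|\ge h.\tag{3}$$

*Step 2: a potential.* Write $\partial K=|N[K]|-|K|$. Among subsets of $U$ with at least $h$ elements, choose $J$ minimizing $\partial J$ and, subject to this, $|J|$. Then $\partial J\le\partial U\le m$, and (3) gives $|J|\ge p$. For a schedule on $J$, define
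$$\Psi(t)=\sum_{w\in N[J]}\rho_t(w)-\sum_{v\in J}t(v).$$
For $h\le k\le p$, let $\mathcal T_k$ be the set of schedules on $J$ with at least $k$ nonpositive values.

Take $t\in\mathcal T_h$ and put $J_s=\{v\in J:t(v)\le s\}$. We have $\rho_t(w)\le1+\min\{s:w\in N[J_s]\}$. Counting level by level gives
$$\Psi(t)\le n+\sum_{s\ge0}(\partial J-\partial J_s)-\sum_{s<0}\partial J_s\le n-\max(0,\max t).$$
For the last inequality, note that if $0\le s<\max t$, then $J_s$ is a proper subset of $J$ with at least $h$ elements, so $\partial J_s>\partial J$.

Thus the integer-valued function $\Psi$ has a maximum $\psi_k$ on $\mathcal T_k$, and the values of its maximizers are bounded above. Let $t_k$ be a maximizer with the largest $\sum_vt_k(v)$.

*Step 3: $\psi_{k-1}\ge\psi_k+\gamma_k$ for $h<k\le p$.* Fix a set $K$ of $k$ agents on which $t_k\le0$. Suppose $v$ exposes $e_v$ agents under $t_k$. By integrality, raising $t_k(v)$ by one changes $\Psi$ by $e_v-1$.

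For $v\notin K$, the raised schedule remains in $\mathcal T_k$, so the choice of $t_k$ forces $e_v=0$. By Theorem 3, some $v\in K$ then has $e_v\ge(p+1)/k$. Raising its value gives a schedule in $\mathcal T_{k-1}$ with potential at least $\psi_k+\gamma_k$.

*Step 4: $\psi_p\ge\psi_h-m$.* Join $v\in J$ to $w\in N[J]$ when $v$ is a minimizer for $\rho_{t_h}(w)$. Lowering $t_h$ by one on a set $I\subset J$ keeps it in $\mathcal T_h$. It changes $\Psi$ by $|I|$ minus the number of agents joined to $I$. This change is nonpositive, so Hall's theorem gives a matching covering $J$.

The matching misses $\partial J\le m$ agents of $N[J]$. By (3), at least $m+p$ agents have $\rho_{t_h}\le1$. At least $p$ of these are matched, and their partners satisfy $t_h(v)\le1$. Hence $t_h-1\in\mathcal T_p$, and $\Psi(t_h-1)=\psi_h-\partial J$.

Steps 3 and 4 give
$$m\ge\sum_{k=h+1}^p\gamma_k\ge p\ln\frac{p+1}{h+1}-p\ge p\ln\frac{\sqrt p}2-p\ge\tfrac p2\ln p-2p,$$
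which is a contradiction. ∎

**Remark 5.** For a constant schedule, the weights in Theorem 3 can be chosen constant. Thus (2) holds even if security is required only for all constant nonzero weights. For $n=m+p$, taking $K=U$ gives $m\ge p\ln p-2p$ in that model as well. For large $n$, our lower bound needs time variation.

## V. Minimal Design of Strongly Secure Systems

For given $n$, $m$ and $p$, we consider the following problem.

**Problem 1.** Minimize $\|A\|_0$ over all networks that are strongly secure against $\mathcal F$.

**Theorem 6.** There is an absolute constant $c\ge2$ such that, whenever $cp\log_2(2p)\le m\le n$, the optimal value of Problem 1 is $np+n-m$ for $\mathcal F_{xy}$ and $(n-m)p+n$ for $\mathcal F_x$.

By (1), it suffices to construct the networks. We place the unobserved agents on long directed paths, which act as delay lines. A deviation is copied onto $p-1$ other paths, with delays that depend on where it arose. The delays ensure that some copy reaches the end of a path, and that only $O(p)$ path ends deviate first. A set of that size can be detected with $O(p\log p)$ sensors.

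### A. Two Families of Sets

The next two lemmas are standard applications of the probabilistic method. The second is a fixed-degree variant of the selectors and superselectors of [10], [11].

Take $\delta$ disjoint columns of $q$ points, and draw each set by choosing one point per column, uniformly and independently. Reveal the choices of $k$ sets in order. Call a choice a *repeat* if its point was chosen before. Then
$$\Pr(\text{at least }j\text{ repeats})\le\binom{k\delta}{j}(k/q)^j.\tag{4}$$
With $j$ repeats, at most $j$ points are covered more than once, and at least $k\delta-2j$ are covered exactly once.

**Lemma 7.** Let $\delta\ge2$ and $W=16p^2\delta^4$. There are $\delta$-element sets $\Lambda_1,\dots,\Lambda_W\subset\{1,\dots,W\}$ such that any two share at most one point, and any $k\le p$ of them cover at most $2k$ points more than once.

*Proof.* Draw $2W$ sets with $q=W/\delta$. By (4), the probability that some $k\le p$ of them have at least $2k$ repeats is at most
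$$\sum_{k\ge1}(2W)^k\Big(\frac{e\delta p}{2q}\Big)^{2k}=\sum_{k\ge1}(e^2/32)^k<\tfrac13.$$
The expected number of pairs sharing two points is at most $W^2\delta^2/q^2=\delta^4\le W/16$. Some outcome therefore avoids the first event and has at most $W$ such pairs. Delete one set from each pair and keep $W$ of the remaining sets. ∎

Call a family of $d$-element sets a *selector of degree $d$* if any $k$ members, $1\le k\le5p$, cover at least $d$ points exactly once.

**Lemma 8.** Fix an integer $\beta\ge2$. For every $p\ge3$ there is an integer $M=O_\beta(p\log p)$ such that selectors of degrees $p-1$ and $p$, each with $p^\beta+6M$ members, exist on $M$ points.

*Proof.* Let $d\in\{p-1,p\}$. First suppose $p$ is large. Put $Q=p^{\beta+1}$ and $\eta=\lceil\log_2Q\rceil+2$. Define
$$d_s=\lceil3d/2^s\rceil+\eta\quad\text{for }5\le s\le\lceil\log_25p\rceil,\qquad d_4=d-\sum_{s\ge5}d_s.$$
The sum is at most $3d/16+O_\beta(\log^2p)$, so $d_4\ge\max(3d/4,\eta)$.

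Let layer $s$ consist of $d_s$ columns of $2^{s+12}$ points. There are $O_\beta(p\log p)$ points in total. Draw $Q$ sets, each using all the columns.

For $2\le k\le5p$, let $s=\max(4,\lceil\log_2k\rceil)$. By (4), a given collection of $k$ sets has at least $kd_s/6$ repeats in layer $s$ with probability at most
$$2^{kd_s}2^{-2kd_s}\le(4Q)^{-k}.$$
By a union bound, some outcome has no such collection. Every $k$ sets then cover at least $\frac23kd_s\ge d$ points exactly once. The case $k=1$ is immediate. Let $M$ be the larger of the two point counts. For large $p$, we have $Q\ge p^\beta+6M$.

For each of the finitely many remaining $p$, any finite $M$ will do. Draw $8M$ sets using $d$ columns of $\lfloor M/d\rfloor$ points. By (4), the expected number of collections of $k\le5p$ sets with at least $k$ repeats stays bounded as $M\to\infty$. For large $M$, we can delete a member of each such collection and retain $7M\ge p^\beta+6M$ sets. Any $k\le5p$ of these cover at least $kd-2(k-1)\ge d$ points exactly once. ∎

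### B. The Network

Let $p\ge3$. Let $r$ be the least positive integer with $2^r\ge p^2(r+1)^2$, and set
$$R=2^r,\qquad S=p(r+1),\qquad\sigma=S/R.$$
Then $\sigma S\le1$ and $\sigma<1$. Apply Lemma 7 with $\delta=(p-1)R$, and enumerate each set as
$$\Lambda_i=\{\lambda_i(a,g):0\le a<R,\ 1\le g\le p-1\}.$$
Both $R$ and $W$ are polynomially bounded in $p$. Fix an absolute $\beta$ with $2W(R^2+2)\le p^\beta$ for all $p\ge3$, and take $M$ from Lemma 8. For now, assume $3M\le m<6M$.

Among the observed agents, choose three disjoint *banks* $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of size $M$.

Arrange the unobserved agents in $2W$ *lanes* with positions $0,\dots,L$, leaving fewer than $2W$ *spare* agents. If $n-m<2W$, there are no lanes. The lanes form two *sides*, each indexed by $1,\dots,W$. Write $z(v)$ for the position of $v$.

The spare agents and the last agents of the lanes are called *tips*. Any other lane agent is a *head* if its position is below $R^2$, and a *body agent* otherwise.

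For $z\ge R^2$, let $b(z)=\lfloor z/R\rfloor$, and let $\nu(z)$ be the largest $\nu\le r$ with $2^\nu\mid z$. This ruler sequence is familiar from conflict-free coloring of intervals [12]. Put
$$\ell_g(z)=(p\nu(z)+g)\,b(z),\qquad1\le g\le p-1.$$
We have
$$R\le b(z)\le\ell_g(z)<Sb(z)\le\sigma z.\tag{5}$$

The links are as follows.

1. Every head and body agent links to the next agent in its lane.
2. The body agent at position $z$ of lane $i$ has $p-1$ *back links*. The $g$th goes to position $\ell_g(z)$ of lane $\lambda_i(z\bmod R,g)$ on the opposite side.
3. The tips link to $\mathcal B_0$ according to distinct members of a selector of degree $p$.
4. The heads and the observed agents outside $\mathcal B_1$ link to $\mathcal B_1$ according to distinct members of a selector of degree $p-1$. The agents of $\mathcal B_1$ link to $\mathcal B_2$ in the same way.

The choice of $\beta$ provides enough members. Each unobserved agent has $p$ outgoing links and each observed agent has $p-1$. Hence $\|A\|_0=np+n-m$.

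### C. Propagation Along the Lanes

Suppose there is a perfect attack on some $F\in\mathcal F_{xy}$. A lane is *clean* if it contains no node of $F$. For a lane agent, put $\tau(v)=t(v)-z(v)$. Give the $g$th back link of a body agent $v$ the *value*
$$\operatorname{val}(v,g)=t(v)+1-\ell_g(z(v)).$$
When finite, this exceeds $\tau(v)$ and is strictly decreasing in $g$. Let $\alpha_j$ be the least value of a back link entering lane $j$.

Consider a lane agent $w\notin F$. By (O2), $\tau(w)$ is at least the minimum of $\tau$ at its predecessor and the values of the back links entering $w$. Equality holds if this minimum is attained once. Two facts follow.

- **(L1)** The tip of a clean lane $j$ has onset at least $\alpha_j+L$, with equality if exactly one back link attains $\alpha_j$.
- **(L2)** Suppose the minimum $\tau^*$ of $\tau$ over all lanes is finite, and take a lane attaining it. The first agent attaining $\tau^*$ in that lane lies in $F$. The last such agent is either the tip or has its successor in $F$.

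Here (L1) follows by induction along the lane. Fact (L2) holds because every back link has value greater than $\tau^*$.

For the rest of this subsection, assume that some body agent has finite onset. Let
$$\theta=\min_{v\text{ a body agent}}\operatorname{val}(v,1),$$
and let $v_0$ attain this minimum.

Body agents are *twins* if they lie in the same lane at positions congruent modulo $R$. All back links from one lane to another come from one twin class and have the same index $g$. For twins $v,v'$ with finite onsets and positions $z<z'$,
$$\operatorname{val}(v',g)-\operatorname{val}(v,g)=\tau(v')-\tau(v)+(z'-z)\Big(1-\frac{p\nu(z)+g}R\Big)>\tau(v')-\tau(v).\tag{6}$$

Call a body agent $v$ a *leader* if $\operatorname{val}(v,p-1)\le\theta$ and every twin preceding it has strictly larger $\tau$. By (6), $v_0$ is a leader. We also have the following.

- **(L3)** If $\alpha_j\le\theta$, every link attaining $\alpha_j$ comes from a leader.
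- **(L4)** If a twin class contains $k\ge1$ leaders, the minimum of $\operatorname{val}(v,g)$ over these leaders is attained more than once for at most $k-1$ indices $g$.

Fact (L3) follows from (6). For (L4), the functions $g\mapsto\operatorname{val}(v,g)$ are affine with distinct slopes $-b(z(v))$, so their lower envelope has at most $k-1$ corners.

**Lemma 9.** Each leader $v$ has a node of $F$ at or before it in its lane. If $\phi(v)$ is the last such node, then $\tau$ is constant from $\phi(v)$ to $v$. The map $\phi$ is injective, so there are at most $p$ leaders.

*Proof.* Call a lane agent $w$ *fast* if $t(w)+1-\sigma z(w)\le\theta$. Leaders are fast by (5). If a back link from $w'$ enters a fast agent $w$, then (5) and $\sigma S\le1$ give
$$t(w')+1\ge\theta+\ell_1(z(w'))\ge\theta+b(z(w'))\ge\theta+\sigma z(w)\ge t(w)+1.$$

Suppose a fast agent $w$ is not in $F$. By (O2), some incoming neighbor has a smaller onset. By the last display, it can only be the predecessor of $w$. That predecessor therefore has onset $t(w)-1$, and it is fast since $\sigma<1$. Walking backwards from a leader proves the first two claims.

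Now suppose leaders at positions $z<z'$ have the same image under $\phi$. Then $\tau$ is constant on $[z,z']$, so they are not twins. Hence $\nu=\min(\nu(z),\nu(z'))<r$.

Choose $z_1\in\{z,z'\}$ with $\nu(z_1)=\nu$. Since $2^\nu$ divides $z'-z$, one of the positions $z_2=z_1\pm2^\nu$ lies in $[z,z']$. We have $\nu(z_2)\ge\nu+1$. Also $b(z_2)\ge b(z_1)$, because $z_1\bmod R\ge2^\nu$. Thus
$$\ell_1(z_2)\ge\ell_{p-1}(z_1)+2b(z_1)\ge\ell_{p-1}(z_1)+2R.$$
The body agents $v_1,v_2$ at these positions then satisfy
$$\operatorname{val}(v_2,1)\le\operatorname{val}(v_1,p-1)+2^\nu-2R<\theta,$$
contradicting the definition of $\theta$. ∎

**Lemma 10.** The smallest onset $T$ of a tip satisfies $T\le\theta+L$.

*Proof.* Take a lane $i^*$ attaining $\tau^*$. Since $\tau^*\le\tau(v_0)<\theta$, we are done if its tip attains $\tau^*$. Otherwise, (L2) gives $w_1,w_2\in F$ in this lane, with $w_1$ before $w_2$ and $\tau(w_1)<\tau(w_2)$.

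Let $i$ be the lane of $v_0$. Let $k$ be the number of leaders in the twin class of $v_0$, and let $f$ be the number of other lanes that are not clean. We claim that
$$k+f\le p-1.\tag{7}$$

By Lemma 9, lane $i$ contains at least $k$ nodes of $F$. Each of the other $f$ lanes contains at least one. It suffices to find one more. If $i^*\ne i$, then lane $i^*$ contains two. If $i^*=i$, then $w_1$ and $w_2$ cannot both be images under $\phi$ of the $k$ leaders, since the later leader would have a preceding twin with smaller $\tau$. This proves (7).

The back links of $v_0$ enter $p-1$ distinct lanes, each with $\alpha_j\le\theta$. Discard such a lane if

1. it is not clean,
2. it receives a link from a lane other than $i$ that is not clean, or
3. the least value entering it from the $k$ leaders is attained more than once.

Each of the $f$ lanes causes at most one discard. If it lies on the side opposite to $i$, it can only discard itself. If it lies on the same side, Lemma 7 applies. By (L4), the third rule causes at most $k-1$ discards.

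By (7), some lane $j$ remains. By (L3) and Lemma 9, every link attaining $\alpha_j$ comes from a leader in a lane that is not clean, and hence from one of the $k$ leaders. That link is unique by the third rule. Now (L1) gives $T\le\alpha_j+L\le\theta+L$. ∎

**Lemma 11.** At most $5p$ tips have onset $T$.

*Proof.* A spare agent with finite onset lies in $F$. Hence at most $p$ of these tips are spare or belong to lanes that are not clean.

Each remaining one ends a clean lane $j$ with $\alpha_j\le T-L\le\theta$. By (L3), the links attaining $\alpha_j$ come from leaders. There are three cases.

1. They come from at least two lanes, neither of which is clean. Lemma 7, applied to each side, allows at most $2p$ such $j$ in total.
2. They come from one lane, and there are at least two of them. By (L4) and Lemma 9, there are at most $p$ such $j$.
3. There is exactly one. By (L1), its value is $T-L$. Each leader has at most one link of that value, so there are at most $p$ such $j$.

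The total is at most $5p$. ∎

### D. Proof of Theorem 6

We continue with the supposed attack, without the assumption that a body agent has finite onset. Consider a bank whose selector has degree $d$.

- **(B)** Suppose the smallest onset among the agents linking to the bank is finite and is attained at most $5p$ times. Then $F$ contains at least $d$ nodes among the bank and its observers.

Indeed, at least $d$ bank agents have a unique earliest incoming neighbor with finite onset. By (O2) and (O3), each of them lies in $F$ or has its observer in $F$.

Let $t_0$ be the smallest onset in the network.

*Case 1: a head or observed agent $v$ has onset $t_0$.* Let $\mathcal B\in\{\mathcal B_1,\mathcal B_2\}$ be the bank to which $v$ links, so $v\notin\mathcal B$. By (O1), at most $p$ agents have onset $t_0$. By (B), $F$ consists of $v$ and $p-1$ nodes among $\mathcal B$ and its observers.

If $v$ is observed, this contradicts (O3). If $v$ is a head, it is the only unobserved agent in $F$. By (L2), the tip of its lane is then the unique earliest tip. Applying (B) to $\mathcal B_0$ gives a contradiction.

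*Case 2: every agent with onset $t_0$ is a tip or a body agent.* If a tip has onset $t_0$, there are at most $p$ earliest tips by (O1). Otherwise, Lemmas 10 and 11 apply. Either way, (B) places $p$ nodes of $F$ among $\mathcal B_0$ and its observers. But $F$ also contains an unobserved agent with onset $t_0$, so $|F|>p$.

Thus the network is strongly secure against $\mathcal F_{xy}$ when $p\ge3$ and $3M\le m<6M$. Any $m\ge3M$ is a sum of integers in $[3M,6M)$. Take the disjoint union of the corresponding networks, with all unobserved agents in one of them. A perfect attack on the union would restrict to a perfect attack on a component. Since $M=O(p\log p)$, this settles $p\ge3$.

For $p=1$, use a directed path ending at an observed agent, and leave the other observed agents isolated. A perfect attack needs an earliest agent, and also the successor or observer of the last deviating agent on its path. These are two nodes.

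For $p=2$ and $m\ge4$, use a two-way path observed at both ends, together with a directed cycle on the other $m-2$ observed agents. On the path, a perfect attack needs an earliest agent and the two nodes just beyond the outermost deviating agents. On the cycle, it needs an earliest agent, that agent's observer, and either the next agent or the next observer. In both cases these are three nodes. The networks for $p=1,2$ also have $\|A\|_0=np+n-m$.

Finally, for $\mathcal F_x$, delete all links leaving observed agents. This gives $\|A\|_0=(n-m)p+n$. A perfect attack on agents never moves an observed state, so it would remain perfect if those links were restored. The reduced network is therefore strongly secure against $\mathcal F_x$. ∎

**Remark 12.** The security proof uses only (O1)–(O3). These also hold for nonlinear update rules that are injective in each incoming neighbor's state separately. Hence the same networks exclude perfect additive attacks under all such rules.

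### E. Choosing the Number of Sensors

As in [2], we may also treat $m$ as a design variable, with a cost $K_1$ per link and $K_2$ per sensor.

**Problem 2.** Minimize $K_1\|A\|_0+K_2m$ over $m$ and all networks that are strongly secure against $\mathcal F_{xy}$.

**Corollary 13.** Let $n\ge cp\log_2(2p)$. For either class of attacks, the least number of sensors in a strongly secure network is $\Theta(p\log(2p))$. If $K_2>K_1>0$, the optimal value of Problem 2 is
$$K_1n(p+1)+(K_2-K_1)\,\Theta(p\log(2p)).$$
All implied constants are absolute.

*Proof.* Theorem 6 gives the upper bounds. If $n-m\ge\lfloor\sqrt p\rfloor$, then Theorem 4 and $m\ge p$ give $m\ge\max(p,\frac p6\ln p)$. Otherwise, $m>n-\sqrt p\ge n/2$. The lower bound on the cost now follows from (1). ∎

For comparison, the generic optimum in [2] uses $p$ sensors when $K_2>K_1$.

## VI. Example: Secure Platooning

In the platoon of [2], the last $m\ge p$ vehicles are observed, and each other vehicle $x_i$ sends to $x_{i+1},\dots,x_{i+p}$. Let $p\ge3$ and $n-m\ge2$. The zero schedule on $\{x_1,x_2\}$ exposes only $x_1$, $x_2$ and $x_{p+2}$.

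The resulting attack occurs when every link has the same constant weight $a\neq0$. For any nonzero signal $s$ with $s(0)=0$, apply
$$u_1(k)=s(k+1)-a_{11}s(k),\qquad u_2(k)=-s(k+1)+(a_{22}-a)s(k),\qquad u_{p+2}(k)=as(k).$$
Then $\Delta x_1=s$ and $\Delta x_2=-s$. These deviations cancel at $x_3,\dots,x_{p+1}$, and the third input cancels the effect at $x_{p+2}$. Three attackers can therefore change the difference between the first two states arbitrarily, however large $p$ is.

In the other minimal design of [2], every unobserved agent sends directly to $p$ observed agents. Once $n-m>\binom mp$, two of them have the same recipients. With equal weights, compromising these two gives a perfect attack.

For $m\ge cp\log_2(2p)$, Theorem 6 excludes both attacks, and all other perfect attacks on $p$ nodes, with the same number of links. It does so by giving up the platoon's restriction to nearby vehicles.

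## VII. Conclusion

We studied DCS that admit no perfect attack on $p$ nodes for any nonzero time-varying weights. With an unconstrained topology and $n\ge cp\log_2(2p)$, the required number of sensors rises from $p$ in the generic setting to $\Theta(p\log(2p))$. Once $m\ge cp\log_2(2p)$, the minimum number of links is exactly the generic one.

Several questions remain. If security is required only for all constant weights, we do not know whether $O(p)$ sensors suffice for large $n$. Our guarantee is exact, and gives no margin against nearly perfect attacks in noise. Explicit designs with small constants, and designs with local communication, would also be useful.

## References

[1] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Automatic Control*, 2013.

[2] S. Weerakkody, X. Liu, S. H. Son, and B. Sinopoli, "A graph theoretic characterization of perfect attackability and detection in distributed control systems," arXiv:1510.04712, 2015.

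[3] S. Weerakkody, X. Liu, and B. Sinopoli, "Robust structural analysis and design of distributed control systems to prevent zero dynamics attacks," *IEEE Conf. Decision and Control*, 2017.

[4] J. Milošević, A. Teixeira, K. H. Johansson, and H. Sandberg, "Actuator security indices based on perfect undetectability: Computation, robustness, and sensor placement," *IEEE Trans. Automatic Control*, 2020.

[5] G. Reissig, C. Hartung, and F. Svaricek, "Strong structural controllability and observability of linear time-varying systems," arXiv:1306.1486, 2013.

[6] B. M. Shali, H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Properties of pattern matrices with applications to structured systems," arXiv:2011.12158, 2020.

[7] W. Abbas, "Resilient strong structural controllability in networks using leaky forcing in graphs," *American Control Conf.*, 2023.

[8] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," arXiv:1807.09141, 2018.

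[9] M. Akian, S. Gaubert, and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," arXiv:0912.2462, 2009.

[10] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Computing*, 2005.

[11] F. Cicalese and U. Vaccaro, "Superselectors: Efficient constructions and applications," arXiv:1010.1024, 2010.

[12] G. Even, Z. Lotker, D. Ron, and S. Smorodinsky, "Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks," *SIAM J. Computing*, 2003.
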